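\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Lo}{\operatorname{Lo}}
\newcommand{\Hi}{\operatorname{Hi}}

\begin{document}
\title{Fast and stable inversion of the ADRT of subdivided images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work constructs fast, exact and provably stable inverses of the $N\times N$ approximate discrete Radon transform (ADRT) on images whose pixels have been subdivided into $p\times p$ equal parts, where $N$ and $p\ge2$ are powers of two. For $p=2$ one quadrant suffices. Its smallest singular value, which without subdivision decays faster than every power of $N$, becomes $(\pi+o(1))N^{-1/2}$. It is inverted by a direct formula of cost $O(N^2\log N)$ whose operator and Frobenius norms are asymptotically equal to those of the Moore--Penrose inverse. For four quadrants we give a left inverse that is evaluated to relative accuracy $\varepsilon$ in $O(N^2\log N\log\varepsilon^{-1})$ operations. Up to logarithmic factors, its noise amplification exceeds the least possible by at most $N^{2/p}$ in the worst case and $N^{2/p^2}$ for white noise. We also show that one quadrant cannot be polynomially stable unless a positive fraction of the pixels is redundant. The four-quadrant transform without subdivision is not covered.
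\end{abstract}

\noindent\textbf{AMS subject classifications.} 44A12, 65R10, 65F35, 92C55, 68U05

\section{Introduction}

The Radon transform records the integrals of a planar function along straight lines, and its inversion is the basic problem of computerized tomography. Measured data contain errors, so an inversion formula is useful only if its response to those errors can be controlled.

In the continuous setting this response is well understood. With all directions available, the inversion loses half a derivative \cite{Natterer}, which corresponds to a condition number of order $N^{1/2}$ at resolution $N\times N$. With a limited range of directions, the singular values decay exponentially \cite{Davison,Louis}. A discretization need not inherit either property, and its stability has to be established separately.

The approximate discrete Radon transform (ADRT) \cite{Brady,Gotz} sums an $N\times N$ image along recursively defined digital lines, using $O(N^2\log N)$ additions. It consists of four quadrants, each covering an angle of $\pi/4$. Rim \cite{Rim20} found that one quadrant already has an exact inverse of the same cost. Li, Ren and Rim \cite{LRR} characterized the range of a quadrant and showed that, for data outside the range, this inverse produces images growing like polynomials of degree about $\log N$. This leaves the problem of finding an inverse that is fast, exact and stable for arbitrary data.

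In this work we treat that problem for \emph{subdivided} images. Each pixel of an $M\times M$ image is split into $p\times p$ equal pixels, and the unmodified ADRT of size $N=pM$ is applied. Here $M$ and $p\ge2$ are powers of two. For $p=2$ we show that the smallest singular value of a single quadrant is $(\pi+o(1))N^{-1/2}$, so that its condition number is of order $N^{3/2}$. We invert this quadrant by a direct formula of cost $O(N^2\log N)$ which, as $N\to\infty$, is as accurate as least squares, both for the worst noise and for white noise (Theorem~\ref{thm:one}). Some redundancy of this kind is unavoidable for one quadrant (Theorem~\ref{thm:red}). With four quadrants, we obtain a left inverse of cost $O(N^2\log N\log\varepsilon^{-1})$ at accuracy $\varepsilon$. For fixed $p$ its norm is $O(N^{-1/2+2/p})$, while no left inverse has norm $o(N^{-1/2})$. The gap closes to a constant factor once $p$ exceeds a fixed multiple of $\log N$ (Theorem~\ref{thm:four}).

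Press \cite{Press} gave the first accurate inversion of the ADRT, by a multigrid iteration, and conjectured that the cost $O(N^2\log^2N\log\varepsilon^{-1})$ can be attained. His convergence rates and stability claims are empirical. The spectral inverse of \cite{LORR} costs $O(N^2\log^2N)$ but is unstable off the range. The closest work to ours is \cite{Rim26}, which constructs oblique inverses of the four-quadrant ADRT with a cost bound $O(N^{5/2}\log^{3/2}N/\sigma_{\min})$. There the smallest singular value $\sigma_{\min}$ and the noise amplification are determined numerically. These works concern images without subdivision, and we do not settle whether the four-quadrant transform is polynomially conditioned in that case. Refining the image before taking its ADRT was used as a numerical device in \cite{Rim18}, but we know of no earlier stability theorem for it.

Other discretizations attain stability by letting the lines wrap around \cite{Matus}, or work with trigonometric interpolation and the Fourier slice theorem \cite{Averbuch}. The mechanism used here is different. As noted in \cite{Rim26}, the exact inverse of the ADRT has a pole at frequency zero. At the Nyquist frequency, however, it is a multiple of a unitary map. The vertical differences of a subdivided image have a periodic spectrum, so a complete copy of the image can be read off near the Nyquist frequency, away from the pole. The general idea of recovering a missing low band from a sparsity pattern goes back to Logan \cite{Logan}; see also \cite{DonohoStark}. Our formulas rely on the image being piecewise constant, and any departure from that model counts as noise in the estimates.

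\section{Digital lines and subdivided images}

This section fixes notation and collects the properties of the ADRT that will be needed.

Let $I_k:=\{0,\dots,k-1\}$ and $N:=2^n$ with $n\ge2$. Logarithms are to base two, $\ii$ is the imaginary unit, and $j_0,j_1,\dots$ are the binary digits of $j$. The space $\cF^n$ consists of the real images $g(i,j)$ on $I_N\times I_N$, extended by zero to all rows $i\in\ZZ$. Arrays carry the Euclidean norm. For a linear map, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Costs count arithmetic operations.

\begin{definition}
Let $d_0(0,0):=0$, and for $t,j\in I_{2^{r-1}}$ and $x,y\in\{0,1\}$ let
\begin{equation}\label{eq:rec}
d_r(2t+x,\;j+2^{r-1}y):=d_{r-1}(t,j)+y(t+x).
\end{equation}
The \emph{single-quadrant ADRT} of a finitely supported array $g$ on $\ZZ\times I_{2^r}$ is
\[
R^r[g](h,s):=\sum_{j\in I_{2^r}}g\bigl(h+d_r(s,j),\,j\bigr),\qquad (h,s)\in\ZZ\times I_{2^r}.
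\]
For $g\in\cF^n$, let $g^{(1)}:=g$, let $g^{(2)}$ be its transpose, and let $g^{(3)},g^{(4)}$ be $g^{(1)},g^{(2)}$ with the order of the rows reversed. The \emph{full ADRT} is $\bR^n[g]:=(R^n[g^{(c)}])_{c=1}^4$.
\end{definition}

For $g\in\cF^n$, the array $R^n[g]$ vanishes unless $-s\le h<N$. By \emph{data} for a quadrant we mean an arbitrary real array on this index set.

Induction on \eqref{eq:rec} gives the known closed form (see \cite[Lemma 2.1]{Rim26})
\begin{equation}\label{eq:closed}
d_r(s,j)=\sum_{a\in I_r}j_a\left\lfloor 2^{a-r}s+\tfrac12\right\rfloor .
\end{equation}
Two identities can be read off from it:
\begin{align}
d_n(s,j)&=d_{n-1}(s,\lfloor j/2\rfloor) &&\text{for } s<N/2,\label{eq:half}\\
d_n(s,2^r\ell+j)&=d_n(s,2^r\ell)+d_r(\lfloor 2^{r-n}s\rfloor,j) &&\text{for } j\in I_{2^r}.\label{eq:split}
\end{align}
The \emph{sections} of width $2^r$ of $g$ are $g_\ell(i,j):=g(i,2^r\ell+j)$, with $j\in I_{2^r}$ and $\ell\in I_{2^{n-r}}$. By \eqref{eq:split}, the column $R^n[g](\cdot,s)$ is a sum over $\ell$ of translates of $R^r[g_\ell](\cdot,\lfloor2^{r-n}s\rfloor)$. Hence
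\begin{equation}\label{eq:sections}
\|R^n[g]\|^2\le4^{n-r}\sum_\ell\|R^r[g_\ell]\|^2 ,
\end{equation}
and if only one section $g_\ell$ is nonzero, then
\begin{equation}\label{eq:onesection}
\|R^n[g]\|^2=2^{n-r}\|R^r[g_\ell]\|^2 .
\end{equation}

\begin{definition}
Let $N=pM$ with $M=2^m$ and $p\ge2$. The \emph{subdivision} $P_p:\cF^m\to\cF^n$ is given by $P_p[f](i,j):=f(\lfloor i/p\rfloor,\lfloor j/p\rfloor)$.
\end{definition}

Note that $\|P_p[f]\|=p\|f\|$. We study left inverses $L$ of $X=R^nP_p$ and of $X=\bR^nP_p$. The worst-case amplification of data errors is $\|L\|$. For uncorrelated errors of mean zero and variance one, the root mean square error per pixel is $\|L\|_F/M$. The Moore--Penrose inverse $X^\dagger$ minimizes both quantities. Indeed, $L-X^\dagger$ vanishes on the range of $X$ and $X^\dagger$ vanishes on its orthogonal complement, so
\begin{equation}\label{eq:mp}
\|L\|\ge\|X^\dagger\|=\frac1{\sigma_{\min}(X)},\qquad
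\|L\|_F^2=\|X^\dagger\|_F^2+\|L-X^\dagger\|_F^2 .
\end{equation}

\subsection{Fourier transform in the height}

For a period $\Lambda$, let $\Theta_\Lambda$ be the set of multiples of $2\pi/\Lambda$ modulo $2\pi$, represented in $(-\pi,\pi]$. We write
\[
\widehat g(\theta):=\Lambda^{-1/2}\sum_i e^{-\ii i\theta}g(i,\cdot),\qquad\theta\in\Theta_\Lambda .
\]
This is an isometry on the arrays supported in a given set of $\Lambda$ consecutive rows. In particular it is an isometry on data when $\Lambda\ge2N$. From the definition,
\[
\widehat{R^r[g]}(\theta)=A_r(\theta)\widehat g(\theta),\qquad
A_r(\theta):=\bigl(e^{\ii\theta d_r(s,j)}\bigr)_{s,j\in I_{2^r}} .
\]
The next lemma is the Fourier form of the exact inverse of \cite{Rim20}. The factorization in its proof, and the inequality in (i), appear in \cite[Lemma 3.1 and Proposition 3.3]{Rim26}.

\begin{lemma}\label{lem:symbol}
Let $\theta\in\RR$ and $z=e^{\ii\theta}$.
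\begin{enumerate}
\item[(i)] $\|A_r(\theta)v\|^2\ge(2-2|\cos(\theta/2)|)^r\|v\|^2$ for all $v$, with equality when $\theta=\pi$.
\item[(ii)] $|\det A_r(\theta)|=|1-z|^{r2^{r-1}}$.
\item[(iii)] If $z\ne1$, every entry of $A_r(\theta)^{-1}$ has modulus $|1-z|^{-r}$. This inverse and its adjoint can be applied in $O(r2^r)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0,v_1$ be the two halves of $v$, and put $F_y=A_{r-1}(\theta)v_y$ and $F=A_r(\theta)v$. By \eqref{eq:rec},
\[
\begin{pmatrix}F(2t)\\F(2t+1)\end{pmatrix}
=\begin{pmatrix}1&z^t\\1&z^{t+1}\end{pmatrix}
\begin{pmatrix}F_0(t)\\F_1(t)\end{pmatrix}.
\]
This $2\times2$ matrix has squared singular values $2\pm|1+z|$ and a determinant of modulus $|1-z|$. For $z\ne1$, the four entries of its inverse have modulus $|1-z|^{-1}$, and each entry of $A_r(\theta)^{-1}$ is one of these entries times one entry of $A_{r-1}(\theta)^{-1}$. All claims follow by induction on $r$.
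\end{proof}

We will use the inverse only at frequencies $\pi+\eta$ with $|\eta|\le\pi/2$, where the lemma gives
\begin{equation}\label{eq:nyquist}
\begin{aligned}
\|A_r(\pi+\eta)^{-1}\|^2&\le2^{-r}\bigl(1-\sin(|\eta|/2)\bigr)^{-r},\\
\|A_r(\pi+\eta)^{-1}\|_F^2&=\bigl(\cos(\eta/2)\bigr)^{-2r}.
\end{aligned}
\end{equation}

\subsection{Vertical differences}

Let $\nabla g(i,j):=g(i,j)-g(i-1,j)$. This operator commutes with $R^r$. Its Fourier multiplier is $1-e^{-\ii\theta}$, of modulus at least $2|\theta|/\pi$ for $|\theta|\le\pi$.

On sequences supported in $I_J$, we regard $\nabla$ as a map $\RR^J\to\RR^{J+1}$. Then $\nabla^\top\nabla$ is the second difference matrix with Dirichlet conditions. The singular values and right singular vectors of $\nabla$ are therefore
\begin{equation}\label{eq:dirichlet}
2\sin\frac{\pi k}{2J+2},\qquad
\psi_k(i)=\sqrt{\frac2{J+1}}\,\sin\frac{\pi k(i+1)}{J+1},\qquad k=1,\dots,J .
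\end{equation}
The map
\begin{equation}\label{eq:T}
T_J[u](i):=\sum_{t=0}^iu(t)-\frac{i+1}{J+1}\sum_{t=0}^Ju(t),\qquad i\in I_J,
\end{equation}
is a left inverse of $\nabla$ that annihilates constants, so it equals $\nabla^\dagger$. Its $i$th row has squared norm $(i+1)(J-i)/(J+1)$. Thus
\begin{equation}\label{eq:Tnorm}
\|T_J\|=\Bigl(2\sin\frac{\pi}{2J+2}\Bigr)^{-1},\qquad\|T_J\|_F^2=\frac{J(J+2)}6 .
\end{equation}

Subdivision enters through the following identity.

\begin{lemma}[Aliasing]\label{lem:alias}
Let $g(i,j)=f(\lfloor i/p\rfloor,j)$. Transform $f$ with period $\Lambda$ and $g$ with period $p\Lambda$. Then
\[
(1-e^{-\ii\theta})\,\widehat g(\theta)=p^{-1/2}\,\widehat{\nabla f}(p\theta),\qquad\theta\in\Theta_{p\Lambda}.
\]
In particular, the left side has period $2\pi/p$ in $\theta$.
\end{lemma}

\begin{proof}
We have $\nabla g(pi,\cdot)=\nabla f(i,\cdot)$, and all other rows of $\nabla g$ vanish.
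\end{proof}

\section{Stable inversion}

We first invert a single quadrant for $p=2$ and show that the formula is asymptotically optimal. We then determine how much redundancy one quadrant requires. Finally, we combine the aliasing identity with a low-frequency estimate to invert the full ADRT.

\subsection{An inversion formula for $R^nP_2$}

In this subsection and the next, $N=2M$ and $m=n-1$. The formula recovers $\nabla f$ from the upper half of the spectrum and then sums it. A plain cumulative sum would spread the high-frequency errors at the ends of a column over the whole column, so we sum only a local average.

Let $\kappa:=\lceil M/m\rceil$ and $J:=M+\kappa-1\le2M-1$. On arrays whose row index is taken modulo $2M$, define
\[
K[u](i,j):=\frac1\kappa\sum_{t\in I_\kappa}u(i-t,j),\qquad
\Gamma[u](i,j):=\sum_{t\in I_\kappa}\Bigl(1-\frac{t+1}\kappa\Bigr)u(i-t,j).
\]
Summation by parts gives $\Gamma\nabla=\mathrm{Id}-K$. The multipliers $K(\varphi)$ and $\Gamma(\varphi)$ of these convolutions satisfy, for $|\varphi|\le\pi$,
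\begin{equation}\label{eq:mult}
|K(\varphi)|\le\min\Bigl\{1,\frac{\pi}{\kappa|\varphi|}\Bigr\},\qquad
|\Gamma(\varphi)|\le\min\Bigl\{\kappa,\frac\pi{|\varphi|}\Bigr\}.
\end{equation}

\begin{definition}\label{def:L}
Given data $b$, let $b'$ be its restriction to the slopes $s<M$, and transform $b'$ with period $4M$. Define the array $U[b]$ on $I_{2M}\times I_M$ through its transform of period $2M$,
\begin{equation}\label{eq:U}
\widehat{U[b]}(\varphi):=\frac{1-e^{-\ii\theta}}{\sqrt2}\,A_m(\theta)^{-1}\,\widehat{b'}(\theta),
\qquad\theta=\pi+\frac\varphi2,\quad\varphi\in\Theta_{2M}.
\end{equation}
With $T_J$ acting on each column, let $L[b]\in\cF^m$ be the restriction to the rows $I_M$ of
\[
\operatorname{Re}\bigl(T_JKU[b]+\Gamma U[b]\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:exact}
The map $L$ is a left inverse of $R^nP_2$, and it can be applied in $O(N^2\log N)$ operations.
\end{lemma}

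\begin{proof}
Let $b=R^nP_2[f]$ and $g(i,j)=f(\lfloor i/2\rfloor,j)$. By \eqref{eq:half} we have $b'=2R^m[g]$, so the right side of \eqref{eq:U} is $\sqrt2(1-e^{-\ii\theta})\widehat g(\theta)$. By Lemma~\ref{lem:alias} this equals $\widehat{\nabla f}(\varphi)$. Hence $U[b]=\nabla f$.

The array $K[f]$ is supported in the rows $I_J$, and $J<2M$, so no wrap-around occurs. Therefore $T_JK\nabla f=T_J\nabla K[f]=K[f]$. Adding $\Gamma\nabla f=f-K[f]$ gives $f$.

The computation consists of $O(M)$ fast Fourier transforms of length $O(M)$, of $2M$ applications of Lemma~\ref{lem:symbol}(iii), and of one cumulative sum per column.
\end{proof}

\begin{lemma}\label{lem:upper}
As $N\to\infty$, we have $\|L\|\le(1+o(1))\sqrt N/\pi$ and $\|L\|_F\le(1+o(1))M/\sqrt3$.
\end{lemma}

\begin{proof}
Distinct $\varphi$ give distinct $\theta$ in \eqref{eq:U}. So $U$ is a contraction followed by a block diagonal map and an inverse Fourier transform. By \eqref{eq:nyquist}, the operator norm $\mu(\varphi)$ and the Frobenius norm $\mu_F(\varphi)$ of the block at $\varphi$ satisfy
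\[
\mu(\varphi)^2\le\frac2M\bigl(1-\sin(|\varphi|/4)\bigr)^{-m},\qquad
\mu_F(\varphi)^2\le2\bigl(\cos(\varphi/4)\bigr)^{-2m}.
\]
For $|\varphi|\le m^{-2}$, this gives $\mu(\varphi)\le(1+O(1/m))\sqrt{2/M}$. For every $\varphi$ it gives $\mu(\varphi)\le2M^{0.4}$, because $(1-2^{-1/2})^{-1}<2^{1.8}$. Thus, by \eqref{eq:mult}, for $|\varphi|>m^{-2}$,
\[
|K(\varphi)|\,\mu(\varphi)=O(m^3M^{-0.6}),\qquad|\Gamma(\varphi)|\,\mu(\varphi)=O(m^2M^{0.4}).
\]
For $|\varphi|\le m^{-2}$ we use $|K(\varphi)|\le1$ and $|\Gamma(\varphi)|\le\kappa$. Altogether,
\begin{equation}\label{eq:KU}
\|KU\|\le(1+o(1))\sqrt{2/M},\qquad\|\Gamma U\|=o(\sqrt M).
\end{equation}
Restricting rows and taking real parts increase neither norm. Since $J=(1+o(1))M$, the bound on $\|L\|$ follows from \eqref{eq:Tnorm} and \eqref{eq:KU}.

For the Frobenius norm, $T_J$ acts on $M$ columns, so
\[
\|T_JKU\|_F\le\sqrt{MJ(J+2)/6}\;\|KU\|\le(1+o(1))M/\sqrt3 .
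\]
It remains to show that $\|\Gamma U\|_F^2\le\sum_\varphi|\Gamma(\varphi)|^2\mu_F(\varphi)^2$ is $o(M^2)$. We split the sum in three.

For $|\varphi|\le1/m$ we have $\mu_F=O(1)$, while $\sum_\varphi|\Gamma(\varphi)|^2\le2M\kappa$ by Parseval's identity. These terms contribute $O(M^2/m)$.

For $1/m<|\varphi|\le\pi/2$ we have $|\Gamma(\varphi)|\le\pi m$ and $\mu_F^2\le2M^{1/4}$. These terms contribute $O(m^2M^{5/4})$.

For $|\varphi|>\pi/2$ we have $|\Gamma(\varphi)|\le2$ and $\mu_F^2\le2M(1+\cos(\varphi/2))^{-m}$. The last factor is at most one, and it tends to zero uniformly outside any neighborhood of $\pm\pi$. There are at most $2M$ terms, so they contribute $o(M^2)$.
\end{proof}

\subsection{Comparison with the Moore--Penrose inverse}

The matching lower bounds come from images that vary slowly down the columns and oscillate along the rows. Fix $r\ge2$ and $k\ge1$. For $\ell\in I_{2^{m-r}}$ and $Z\subset I_r$ with $|Z|\ge2$, let
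\[
v_{\ell,Z}(j):=\begin{cases}2^{-r/2}(-1)^{\sum_{a\in Z}j_a}&\text{if }\lfloor j/2^r\rfloor=\ell,\\0&\text{otherwise,}\end{cases}
\]
and let $e_{k,\ell,Z}(i,j):=\psi_k(i)\,v_{\ell,Z}(j)$, where $\psi_k$ is taken from \eqref{eq:dirichlet} with $M$ in place of $J$. For fixed $r$, these images form an orthonormal set in $\cF^m$.

\begin{lemma}\label{lem:test}
For fixed $r$ and $k$, as $N\to\infty$, uniformly in $\ell$ and $Z$,
\[
\|R^nP_2[e_{k,\ell,Z}]\|^2=(1+o(1))\,\pi^2k^2/N .
\]
\end{lemma}

\begin{proof}
The image $P_2[e_{k,\ell,Z}]$ has one nonzero section of width $2^{r+1}$. It equals $\psi_k(\lfloor i/2\rfloor)\,w(j)$, where $w(j)=2^{-r/2}(-1)^{\sum_{a\in Z}j_{a+1}}$ and $\|w\|^2=2$.

By \eqref{eq:closed}, each entry of $A_{r+1}(\theta)w$ is $2^{-r/2}$ times a product of $r+1$ factors $1\pm e^{\ii t\theta}$ with integer $t$. At least two of the signs are negative. Hence
\[
q(\theta):=\|A_{r+1}(\theta)w\|^2/|1-e^{-\ii\theta}|^2
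\]
is a trigonometric polynomial with $q(0)=0$. It depends only on $r$ and $Z$. By Lemma~\ref{lem:symbol}(i), $q(\pi)=2^{r+1}\cdot2/4=2^r$.

Take $\Lambda=4M$. By \eqref{eq:onesection} and Lemma~\ref{lem:alias},
\[
\|R^nP_2[e_{k,\ell,Z}]\|^2=\frac M{2^r}\sum_{\varphi\in\Theta_\Lambda}
\frac{q(\varphi/2)+q(\pi+\varphi/2)}2\,\bigl|\widehat{\nabla\psi_k}(\varphi)\bigr|^2 .
\]
The fraction inside the sum is $2^{r-1}+O(|\varphi|)$. By the Cauchy--Schwarz inequality, the right side is
\[
\tfrac12M\|\nabla\psi_k\|^2+O\bigl(M\|\nabla\psi_k\|\,\|\nabla^2\psi_k\|\bigr).
\]
Here $\|\nabla\psi_k\|=(1+o(1))\pi k/M$. The sequence $\nabla^2\psi_k$ is a translate of $\psi_k$ multiplied by $O(M^{-2})$, apart from two end entries of size $O(M^{-3/2})$. So the error term is $O(M^{-3/2})$, and the main term is $(1+o(1))\pi^2k^2/(2M)$.
\end{proof}

\begin{theorem}[Optimal inversion from one quadrant]\label{thm:one}
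Let $N=2M$ and $X=R^nP_2$, acting on $M\times M$ images. The map $L$ of Definition~\ref{def:L} is a left inverse of $X$ that can be applied in $O(N^2\log N)$ operations. As $N\to\infty$,
\begin{enumerate}
\item[(i)] $\sigma_{\min}(X)=(\pi+o(1))N^{-1/2}$, and the condition number of $X$ is of exact order $N^{3/2}$;
\item[(ii)] $\|L\|=(1+o(1))\|X^\dagger\|$;
\item[(iii)] $\|L\|_F^2/M^2$ and $\|X^\dagger\|_F^2/M^2$ both tend to $1/3$, and $\|L-X^\dagger\|_F=o(\|X^\dagger\|_F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:exact}. Lemma~\ref{lem:test} with $k=1$ and $r=2$ gives $\|X^\dagger\|\ge(1+o(1))\sqrt N/\pi$. Together with Lemma~\ref{lem:upper} and \eqref{eq:mp}, this proves (ii) and the formula for $\sigma_{\min}$.

The matrix of $R^n$ has entries $0$ and $1$, with at most $N$ ones in each row and column, so $\|X\|\le2N$. For the constant image $f=1$, which has norm $M$, the data $X[f]$ have at most $2N^2$ entries with sum $N^3$. So $\|X\|\ge N$, and (i) follows.

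Let $G=X^\top X$. Every unit vector $e$ satisfies $(e\cdot G^{-1}e)(e\cdot Ge)\ge1$. For each $k$ there are $M(1-(r+1)2^{-r})$ images $e_{k,\ell,Z}$. Summing over those with $k\le k_0$ and using Lemma~\ref{lem:test},
\[
\|X^\dagger\|_F^2=\operatorname{tr}G^{-1}\ge(1+o(1))\,M\Bigl(1-\frac{r+1}{2^r}\Bigr)\frac{2M}{\pi^2}\sum_{k\le k_0}\frac1{k^2}.
\]
Letting first $N$ and then $r,k_0$ tend to infinity gives $\liminf\|X^\dagger\|_F^2/M^2\ge1/3$. Now (iii) follows from Lemma~\ref{lem:upper} and \eqref{eq:mp}.
\end{proof}

Thus white noise of unit variance produces a mean square error per pixel that tends to $1/3$. Under the same noise, the mean square difference per pixel between $L[b]$ and the least squares solution tends to zero. The formula also yields a range test that tolerates noise.

\begin{corollary}
The map $\Pi:=R^nP_2L$ is a projection onto the range of $R^nP_2$ that can be applied in $O(N^2\log N)$ operations. If the data $b$ lie at distance $\delta$ from that range, then $\delta\le\|b-\Pi[b]\|\le CN^{3/2}\delta$, with $C$ absolute.
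\end{corollary}

\begin{proof}
The map $\mathrm{Id}-\Pi$ vanishes on the range, and $\|\Pi\|\le2N\|L\|=O(N^{3/2})$.
\end{proof}

\subsection{The amount of redundancy}

Doubling every row is more than polynomial stability requires. Any fixed proportion of repeated rows is enough, provided they are evenly spread. On the other hand, no choice of $o(N^2)$ linear constraints is enough.

\begin{theorem}\label{thm:red}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\lambda\ge2$ be an integer and $g\in\cF^n$. Suppose that each column of $\nabla g$ has a zero among any $\lambda$ consecutive entries. Then
\[
\|R^n[g]\|\ge\frac1{N+1}\Bigl(2\sin\frac\pi{4\lambda}\Bigr)^n\|g\|\ge\frac{N^{-\log\lambda}}{N+1}\,\|g\| .
\]
\item[(ii)] Let $4\le k<n$. Every subspace $V\subset\cF^n$ of codimension at most $2^{-k}N^2$ contains an image $g\ne0$ with
\[
\|R^n[g]\|\le2^{\,k-(k-9)(n-k)/4}\,\|g\| .
\]
\end{enumerate}
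\end{theorem}

\begin{proof}
(i) We may assume $u:=\nabla g\ne0$. Applying \eqref{eq:dirichlet} between consecutive zeros of each column gives $\|\nabla u\|\ge2\sin(\pi/2\lambda)\|u\|$. Take $\Lambda=4N$. Under the probability weights $\|\widehat u(\theta)\|^2/\|u\|^2$, the quantity $y=\sin^2(\theta/2)$ therefore has mean at least $\sin^2(\pi/2\lambda)$. The function $(2-2\sqrt{1-y})^n$ is increasing and convex on $[0,1]$. By Lemma~\ref{lem:symbol}(i) and Jensen's inequality,
\[
\|R^n[u]\|^2\ge\Bigl(2-2\cos\frac\pi{2\lambda}\Bigr)^n\|u\|^2=\Bigl(2\sin\frac\pi{4\lambda}\Bigr)^{2n}\|u\|^2 .
\]
Now use $\|R^n[u]\|=\|\nabla R^n[g]\|\le2\|R^n[g]\|$, the bound $\|u\|\ge2\|g\|/(N+1)$ from \eqref{eq:dirichlet}, and $2\sin(\pi/4\lambda)\ge1/\lambda$.

(ii) Put $r=n-k$ and let $0<\theta\le\pi$. By Lemma~\ref{lem:symbol}, the singular values of $A_r(\theta)$ are all at least $(\theta/\pi)^r$, and their geometric mean is at most $\theta^{r/2}$. At least a third of them are then at most $(\pi^2\theta)^{r/4}$. Otherwise the geometric mean would exceed $(\pi^2\theta)^{r/6}(\theta/\pi)^{r/3}=\theta^{r/2}$. Let $Y(\theta)$ be the span of the corresponding right singular vectors.

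Take $\Lambda=N$ and the frequencies $\theta=2\pi t/N$ with $1\le t\le7\cdot2^r$. These satisfy $\theta\le14\pi2^{-k}<\pi$ and $\pi^2\theta<2^{9-k}$. Consider the complex $N\times N$ images for which every section of width $2^r$ has its transform in $Y(\theta)$ at these frequencies and equal to zero at all others. They form a space of dimension at least $\frac732^{-k}N^2$.

Membership in the complexification of $V$ imposes at most $2^{-k}N^2$ conditions. Vanishing on the last $2^r$ rows imposes another $2^{-k}N^2$. So some $g\ne0$ in this space satisfies both. For this $g$, each $R^r[g_\ell]$ occupies fewer than $N$ consecutive rows, and Parseval's identity gives $\|R^r[g_\ell]\|\le2^{(9-k)r/4}\|g_\ell\|$. By \eqref{eq:sections}, the stated bound holds for $g$. It then holds for a nonzero one of $\operatorname{Re}g$ and $\operatorname{Im}g$, both of which lie in $V$.
\end{proof}

The images with $g(2^ki+1,j)=g(2^ki,j)$ for all $i,j$ form a subspace of codimension $2^{-k}N^2$, and (i) applies to it with $\lambda=2^k$. For fixed $k$ and $N\to\infty$, the best exponent of $N$ in the norm of the inverse, over all subspaces of that codimension, therefore lies between $(k-9)/4$ and $k+1$. Taking $V=\cF^n$ and $k=\lfloor n/2\rfloor$ in (ii) shows that without redundancy $\sigma_{\min}(R^n)\le2^{-n^2/16+O(n)}$.

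\subsection{Low-frequency lemma}

The factor $\sqrt N$ in the norm of $L$ comes from undoing $\nabla$ at the lowest frequencies. With four quadrants these frequencies can be recovered directly, since they hardly distinguish digital lines from straight ones. From here on,
\[
\Lambda:=16N,\qquad\Delta:=\frac{2\pi}\Lambda,\qquad
\rho(\theta):=\frac{\max\{|\theta|,\Delta\}}{2\pi N},
\]
and sums over frequencies run through $\Theta_\Lambda$. Let $S(\theta):=(e^{\ii\theta sj/N})_{s,j\in I_N}$ be the analogue of $A_n(\theta)$ for straight lines.

We use the large sieve inequality \cite{MV}: if the real numbers $x_s$ are separated by at least $\delta$ modulo one, then for all complex $v_j$,
\[
\sum_s\Bigl|\sum_{j\in I_N}v_je^{2\pi\ii jx_s}\Bigr|^2\le(N+\delta^{-1})\sum_{j\in I_N}|v_j|^2 .
\]

\begin{lemma}\label{lem:straight}
For $\theta\in\Theta_\Lambda$,
\[
\rho(\theta)\|S(\theta)\|^2\le\tfrac32,\qquad
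\|A_n(\theta)-S(\theta)\|\le(e^{n|\theta|/2}-1)\|S(\theta)\| .
\]
\end{lemma}

\begin{proof}
For $\theta\ne0$, the large sieve with $\delta=|\theta|/(2\pi N)=\rho(\theta)$ gives $\rho\|S\|^2\le1+|\theta|/2\pi$. For $\theta=0$ we have $\rho\|S\|^2=1/16$.

By \eqref{eq:closed}, $d_n(s,j)=sj/N+\sum_aj_a\epsilon_a(s)$ with $|\epsilon_a(s)|\le1/2$. Therefore
\[
A_n(\theta)_{s,j}=S(\theta)_{s,j}\prod_{a\in I_n}\Bigl(1+j_a\bigl(e^{\ii\theta\epsilon_a(s)}-1\bigr)\Bigr).
\]
Expand the product. The term indexed by $Z\subset I_n$ is $S(\theta)$ multiplied on the right by a diagonal projection and on the left by a diagonal matrix of norm at most $(|\theta|/2)^{|Z|}$. The terms with $Z\ne\emptyset$ thus have total norm at most $((1+|\theta|/2)^n-1)\|S(\theta)\|$.
\end{proof}

For a cut-off $\tau>0$ and $g\in\cF^n$, define the seminorms
\begin{align*}
\Lo(g)^2&:=\sum_{c=1}^4\sum_{|\theta|\le\tau}\rho(\theta)\,\bigl\|A_n(\theta)\widehat{g^{(c)}}(\theta)\bigr\|^2,\\
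\Hi(g)^2&:=\sum_{c=1}^2\sum_{|\theta|>\tau}\bigl\|\widehat{g^{(c)}}(\theta)\bigr\|^2 .
\end{align*}
The next proof compares the Cartesian frequency grid with the pseudo-polar grid of \cite{Averbuch}. It uses a local averaging argument that is standard in irregular sampling \cite{Grochenig}.

\begin{lemma}[Low frequencies]\label{lem:low}
If $\tau\le1/(12n)$, then every $g\in\cF^n$ satisfies
\[
\Lo(g)^2\le7\|g\|^2,\qquad\|g\|^2\le32\Lo(g)^2+2\Hi(g)^2 .
\]
\end{lemma}

\begin{proof}
Define $\Lo_0$ as $\Lo$, with $S(\theta)$ in place of $A_n(\theta)$. By Lemma~\ref{lem:straight},
\begin{equation}\label{eq:pert}
\Lo_0(g)\le\sqrt6\,\|g\|,\qquad|\Lo(g)-\Lo_0(g)|\le\sqrt6\,(e^{1/24}-1)\|g\| .
\end{equation}
The first claim follows, since $6e^{1/12}<7$.

Let $\widetilde g(\theta,\omega):=\Lambda^{-1}\sum_{i,j}g(i,j)e^{-\ii(i\theta+j\omega)}$, so that $\|g\|^2=\sum_{\theta,\omega}|\widetilde g(\theta,\omega)|^2$. The terms with $\max\{|\theta|,|\omega|\}>\tau$ add up to at most $\Hi(g)^2$. For the remaining terms, fix $\theta$ with $|\theta|\le\tau$ and put $v=\widehat g(\theta)$. We claim that
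\begin{equation}\label{eq:slice}
\sum_{|\omega|\le|\theta|}|\widetilde g(\theta,\omega)|^2
\le8\rho(\theta)\bigl(\|S(\theta)v\|^2+\|S(-\theta)v\|^2\bigr)+\frac{\pi^2}{64}\|v\|^2 .
\end{equation}
Write $F(y)=\sum_jv(j)e^{-\ii jy}$. Then $|\widetilde g(\theta,\omega)|^2=(\Delta/2\pi)|F(\omega)|^2$, and the entries of $S(\pm\theta)v$ are $F(\mp\theta s/N)$. If $\theta=0$, the left side of \eqref{eq:slice} equals $\rho(0)\|S(0)v\|^2$, so the claim holds.

Let $\theta\ne0$. For each $\omega$ in the sum, the open interval
\[
(\omega-\Delta/2,\,\omega+\Delta/2)\cap(-|\theta|,|\theta|)
\]
has length at least $\Delta/2$. Since $\Delta N=\pi/8\ge4|\theta|$, it contains at least $\Delta N/(2|\theta|)-1\ge\Delta N/(4|\theta|)$ points of the form $\pm\theta s/N$ with $s\in I_N$. For each such point $y$, the Cauchy--Schwarz inequality gives
\[
|F(\omega)|^2\le2|F(y)|^2+\Delta\int_{\omega-\Delta/2}^{\omega+\Delta/2}|F'|^2 .
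\]
Average over these $y$, multiply by $\Delta/2\pi$, and sum over $\omega$. The intervals for distinct $\omega$ are disjoint, and $\int_{-\pi}^\pi|F'|^2\le2\pi N^2\|v\|^2$. This yields \eqref{eq:slice}.

The vector $\widehat{g^{(3)}}(-\theta)$ is a unimodular multiple of $v$. So the term $\|S(-\theta)v\|^2$ occurs in $\Lo_0(g)^2$ with $c=3$. Sum \eqref{eq:slice} over $|\theta|\le\tau$, and add the same inequality for the transpose of $g$, which covers the pairs with $|\theta|\le|\omega|\le\tau$. We obtain
\[
\|g\|^2\le\Hi(g)^2+8\Lo_0(g)^2+\frac{\pi^2}{32}\|g\|^2 .
\]
By \eqref{eq:pert}, $8\Lo_0(g)^2\le16\Lo(g)^2+96(e^{1/24}-1)^2\|g\|^2$. Since $\pi^2/32<0.31$ and $96(e^{1/24}-1)^2<0.18$, the second claim follows.
\end{proof}

\subsection{Inversion of $\bR^nP_p$}

The loss relative to the Moore--Penrose inverse will be measured by the exponents
\[
\alpha_p:=-\tfrac12\log\Bigl(1-\sin\frac\pi{2p}\Bigr),\qquad
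\beta_p:=-\log\cos\frac\pi{2p}.
\]
The functions $-x^{-1}\log(1-\sin x)$ and $-x^{-2}\log\cos x$ increase on $(0,\pi/4]$. Comparison with $p=2$ therefore gives $\alpha_p<2/p$ and $\beta_p\le2/p^2$. For example, $\alpha_4<0.35$, $\beta_4<0.12$, $\alpha_8<0.16$ and $\beta_8<0.03$.

\begin{theorem}[Nearly optimal inversion from four quadrants]\label{thm:four}
Let $N=pM=2^n$ with $M$ and $p\ge2$ powers of two, and put $\gamma:=(4p^3N)^{-1/2}$. Every left inverse $\bL$ of $\bR^nP_p$ satisfies $\|\bL\|\ge\|\bL\|_F/M\ge\gamma$. Conversely:
\begin{enumerate}
\item[(i)] There is a left inverse with
\[
\|\bL\|\le Cn\,N^{-1/2+\alpha_p},\qquad\|\bL\|_F/M\le Cn\,N^{-1/2+\beta_p}.
\]
\item[(ii)] If $p\ge604\,n$, there is a left inverse with $\|\bL\|\le46\gamma$.
\end{enumerate}
In both cases, for arbitrary data $b$ and $0<\varepsilon\le1/2$, the image $\bL[b]$ can be computed with error at most $\varepsilon\|\bL[b]\|$ in $O(N^2\log N\log\varepsilon^{-1})$ operations. All constants are independent of $N$ and $p$.
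\end{theorem}

\begin{proof}
Consider one $p\times p$ block of ones. For each quadrant and slope, its line sums lie in $[0,p]$ and add up to $p^2$. Each column of $\bR^nP_p$ therefore has squared norm at most $4Np^3$. Each of the $M^2$ rows of a left inverse has inner product one with such a column, so its norm is at least $\gamma$. This proves the lower bound.

In both (i) and (ii) we will construct a linear map $W$ on the data such that $W$ and $W^\top$ can be applied in $O(N^2\log N)$ operations, and such that $B:=W\bR^nP_p$ satisfies
\begin{equation}\label{eq:frame}
\frac{p^2}{64}\|f\|^2\le\|B[f]\|^2\le9p^2\|f\|^2,\qquad f\in\cF^m .
\end{equation}
Complex outputs of $W$ are regarded as pairs of real numbers. Given such a map, $\bL:=B^\dagger W$ is a left inverse of $\bR^nP_p$, and
\begin{equation}\label{eq:LW}
\|\bL\|\le\frac8p\|W\|,\qquad\|\bL\|_F\le\frac8p\|W\|_F .
\end{equation}
To evaluate it, iterate
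\[
f_0:=0,\qquad f_{t+1}:=f_t+\frac1{9p^2}B^\top\bigl[W[b]-B[f_t]\bigr].
\]
Each step multiplies $f_t-\bL[b]$ by $\mathrm{Id}-B^\top B/(9p^2)$, whose norm is at most $575/576$ by \eqref{eq:frame}. The ADRT and its transpose each cost $O(N^2\log N)$, so the stated operation count follows.

(i) Let $\tau=1/(12n)$. For $\theta\in\Theta_\Lambda$, let $\theta^*$ be the point of $(\pi-\pi/p,\,\pi+\pi/p]$ that is congruent to $\theta$ modulo $2\pi/p$. As $p$ divides $\Lambda$, it is again a multiple of $\Delta$. For $|\theta|>\tau$, put
\[
H(\theta):=\frac{1-e^{-\ii\theta^*}}{1-e^{-\ii\theta}}\,A_n(\theta^*)^{-1}.
\]
Given data $b=(b_1,\dots,b_4)$, let $W[b]$ be the list of the vectors
\begin{align}
&\rho(\theta)^{1/2}\,\widehat{b_c}(\theta), &&c=1,\dots,4,\quad|\theta|\le\tau,\label{eq:Wlow}\\
&H(\theta)\,\widehat{b_c}(\theta^*), &&c=1,2,\quad|\theta|>\tau.\label{eq:Whigh}
\end{align}
The cost of $W$ and $W^\top$ is as required, by Lemma~\ref{lem:symbol}(iii).

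Suppose that $b=\bR^n[g]$ with $g=P_p[f]$. Lemma~\ref{lem:alias} applies to both $g^{(1)}$ and $g^{(2)}$, and shows that the vector \eqref{eq:Whigh} equals $\widehat{g^{(c)}}(\theta)$. Thus $\|B[f]\|^2=\Lo(g)^2+\Hi(g)^2$. Now \eqref{eq:frame} follows from Lemma~\ref{lem:low}, since $\Hi(g)^2\le2\|g\|^2$ and $\|g\|=p\|f\|$.

The scalar factor in $H(\theta)$ has modulus at most $\pi/\tau=12\pi n$. By \eqref{eq:nyquist} with $|\eta|\le\pi/p$,
\[
\|H(\theta)\|\le12\pi n\,N^{-1/2+\alpha_p},\qquad\|H(\theta)\|_F\le12\pi n\,N^{\beta_p}.
\]
Each value of $\theta^*$ is used by at most $p$ frequencies $\theta$, and $\rho\le1/N$. Hence
\begin{align*}
\|W\|^2&\le N^{-1}+p\,(12\pi n)^2N^{-1+2\alpha_p},\\
\|W\|_F^2&\le4\Lambda+2\Lambda\,(12\pi n)^2N^{2\beta_p}.
\end{align*}
Substituting these bounds into \eqref{eq:LW} and using $pM=N$ proves (i).

(ii) Let $\tau=16\pi/p$, which lies between $\Delta$ and $1/(12n)$. Let $W[b]$ consist of the vectors \eqref{eq:Wlow} only. For $g=P_p[f]$ and $c=1,2$, we have $\|\nabla g^{(c)}\|^2\le4p\|f\|^2=(4/p)\|g\|^2$. By Lemma~\ref{lem:alias}, the transform of $\nabla g^{(c)}$ is constant on each coset of $(2\pi/p)\ZZ$ in $\Theta_\Lambda$. Each coset has $p$ elements, and on each of them
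\[
\sum_{|\theta|>\tau}\frac1{|1-e^{-\ii\theta}|^2}
\le\frac{\pi^2}2\sum_{t\ge0}\frac1{(\tau+2\pi t/p)^2}
\le\frac{\pi^2}2\Bigl(\frac1{\tau^2}+\frac p{2\pi\tau}\Bigr)\le\frac{p^2}{32}.
\]
It follows that
\[
\Hi(g)^2\le2\cdot\frac{p^2}{32}\cdot\frac1p\cdot\frac4p\,\|g\|^2=\tfrac14\|g\|^2 .
\]
Lemma~\ref{lem:low} now gives $\|g\|^2/64\le\Lo(g)^2\le7\|g\|^2$, which implies \eqref{eq:frame}. Finally, $\|W\|^2\le\tau/(2\pi N)=8/(pN)$, and \eqref{eq:LW} gives $\|\bL\|\le16\sqrt8\,\gamma<46\gamma$.
\end{proof}

Use (i) when $p<604n$ and (ii) otherwise. Then, uniformly in $p\ge2$, the resulting inverse exceeds the Moore--Penrose inverse by a factor $O(n^{5/2}N^{2/p})$ in the operator norm and $O(n^{5/2}N^{2/p^2})$ in the Frobenius norm. For each fixed $p\ge4$ its operator norm tends to zero, so the smallest singular value of $\bR^nP_p$ grows at least like a positive power of $N$.

\begin{thebibliography}{99}

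\bibitem{Averbuch} A.~Averbuch, R.~R. Coifman, D.~L. Donoho, M.~Israeli, and Y.~Shkolnisky, \emph{A framework for discrete integral transformations I---the pseudopolar Fourier transform}, SIAM J. Sci. Comput., 30 (2008), pp.~764--784.

\bibitem{Brady} M.~L. Brady, \emph{A fast discrete approximation algorithm for the Radon transform}, SIAM J. Comput., 27 (1998), pp.~107--119.

\bibitem{Davison} M.~E. Davison, \emph{The ill-conditioned nature of the limited angle tomography problem}, SIAM J. Appl. Math., 43 (1983), pp.~428--448.

\bibitem{DonohoStark} D.~L. Donoho and P.~B. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math., 49 (1989), pp.~906--931.

\bibitem{Gotz} W.~G\"otz and H.~Druckm\"uller, \emph{A fast digital Radon transform: an efficient means for evaluating the Hough transform}, Pattern Recognition, 29 (1996), pp.~711--718.

\bibitem{Grochenig} K.~Gr\"ochenig, \emph{Reconstruction algorithms in irregular sampling}, Math. Comp., 59 (1992), pp.~181--194.

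\bibitem{LORR} W.~Li, K.~Otness, K.~Ren, and D.~Rim, \emph{An explicit spectral decomposition of the ADRT}, preprint, 2024.

\bibitem{LRR} W.~Li, K.~Ren, and D.~Rim, \emph{A range characterization of the single-quadrant ADRT}, arXiv:2010.05360, 2020.

\bibitem{Logan} B.~F. Logan, \emph{Properties of High-Pass Signals}, Ph.D. thesis, Columbia University, 1965.

\bibitem{Louis} A.~K. Louis, \emph{Incomplete data problems in X-ray computerized tomography I. Singular value decomposition of the limited angle transform}, Numer. Math., 48 (1986), pp.~251--262.

\bibitem{Matus} F.~Mat\'u\v{s} and J.~Flusser, \emph{Image representation via a finite Radon transform}, IEEE Trans. Pattern Anal. Mach. Intell., 15 (1993), pp.~996--1006.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, \emph{The large sieve}, Mathematika, 20 (1973), pp.~119--134.

\bibitem{Natterer} F.~Natterer, \emph{The Mathematics of Computerized Tomography}, SIAM, 2001.

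\bibitem{Press} W.~H. Press, \emph{Discrete Radon transform has an exact, fast inverse and generalizes to operations other than sums along lines}, Proc. Natl. Acad. Sci. USA, 103 (2006), pp.~19249--19254.

\bibitem{Rim18} D.~Rim, \emph{Dimensional splitting of hyperbolic partial differential equations using the Radon transform}, SIAM J. Sci. Comput., 40 (2018), pp.~A4184--A4207.

\bibitem{Rim20} D.~Rim, \emph{Exact and fast inversion of the approximate discrete Radon transform from partial data}, Appl. Math. Lett., 102 (2020), 106159.

\bibitem{Rim26} D.~Rim, \emph{Explicit oblique inverses of the approximate discrete Radon transform}, arXiv:2610.23363, 2026.

\end{thebibliography}

\end{document}
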